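# Mean-field instantons take the wrong pass in a spiked p-spin landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-marginal quadratic landscape, the instantons of finite-horizon optimal control converge to the spontaneous transition path. We prove that this can fail in a rugged landscape. We study the spherical pure $p$-spin model, $p\ge3$, with a rank-one ferromagnetic coupling $J$, in equilibrium and at weak noise. For $J$ above an explicit $J_c$, the instanton rate converges exponentially fast in the horizon $T$ to the Arrhenius value. Yet at every large fixed $T$ the instanton crosses the wrong saddle, one that is extensively too high and nearly orthogonal to the right one. The right saddle takes over at $T\asymp\log N$, through a crossover whose law we compute. For $J$ slightly below $J_c$, even the rate is wrong, at every horizon. Finally, for $J>J_c$ and large fixed $T$, no fixed number of forward–backward sweeps approaches the optimal cost.

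---

Activated transitions in a mean-field glass take a time exponential in the dimension $N$, which puts them beyond the reach of dynamical mean-field theory (DMFT). The available substitute is to force the transition within a finite horizon $T$, let $N\to\infty$, and only then let $T$ grow [2,3]. Does the resulting *mean-field instanton* describe what the system does when left alone?

Louis-Sarrola, Ros and Urbani [1] posed this question and answered it for quadratic landscapes. There the two limits commute unless the landscape is marginal, and the route runs through the lowest saddle at every horizon. For $p\ge3$ they suggested that the route may change abruptly with $T$. They also proposed to obtain the instanton from a DMFT for the iteration that solves the control equations. In rugged landscapes, finite-horizon instantons have been studied with replica and numerical methods [2,3]. Rigorous work on activation has concentrated on relaxation times; see [4] and its references.

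Here we replace the random matrix of [1] by a random tensor and answer these questions for the resulting landscape. The outcome is governed by the competition among exponentially many saddles. The proofs are in the End Matter and the Supplemental Material (SM).

**A rugged double well.** Fix $p\ge3$. Let $x$ lie on the unit sphere of $\mathbb R^{N+1}$, let $\mathbf n$ be a pole, and put $m=x\cdot\mathbf n$. The energy is $Nh(x)$, where
$$
h(x)=g(x)-\frac J2m^2,\qquad g(x)=\frac{\langle G,x^{\otimes p}\rangle}{\sqrt{Np(p-1)}},
\tag{1}
$$
and $G$ has independent standard Gaussian entries. For $p=2$ this is the landscape of [1]. The critical points of spiked models were counted in [5,6].

On the equator $m=0$ we have a pure $p$-spin model. Its complexity at energy density $-E$ is [7]
$$
\Sigma(E)=\tfrac12+\tfrac12\log(p-1)+\Omega(pE)-\tfrac12p(p-1)E^2,
$$
where $\Omega(\mu)$ is the average of $\log|\mu-t|$ under the semicircle law on $[-2,2]$. The threshold is $E_\infty=2/p$, and the ground state $E_0>E_\infty$ solves $\Sigma(E_0)=0$. Define $J_c>1$ and three further constants by
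$$
J_c+\frac1{J_c}=pE_0,\qquad \beta=-\Sigma'(E_0)=(p-1)J_c-\frac1{J_c},
$$
$$
\lambda=J+\frac1J-pE_0,\qquad U_*(J)=\frac J2+\frac1{2(p-1)J}.
$$
For $J\ge J_c$ one has $U_*(J)>E_0$. Fix a level $h_0\in(-U_*(J),-E_0)$, and define the two wells $A_\pm=\{h\le h_0,\ \pm m>0\}$.

We compare the finite-horizon cost with the barrier:
$$
\tilde v(T)=\inf_{x_0\in A_+,\;x_T\in A_-}\Big\{2[h(x_0)-\min h]+\frac12\int_0^T|\dot x+\nabla h|^2dt\Big\},
\tag{2}
$$
$$
\Delta_N=\inf_{\text{paths }A_+\to A_-}\ \max_t h(x_t)-\min h .
$$
Consider equilibrium Langevin dynamics at fixed $N$ and temperature $\vartheta\to0$. To exponential order, the probability of being in $A_+$ at time $0$ and in $A_-$ at time $T$ is $e^{-N\tilde v(T)/2\vartheta}$. Spontaneous transitions occur with frequency $e^{-N\Delta_N/\vartheta}$ and use the lowest pass [8].

An *instanton* is a minimizer of (2). As in transition path sampling [9], the initial point carries its Gibbs weight, whereas in [1] it is pinned at the minimum. For even $p$ we identify antipodal saddles, which have equal costs. We write "whp" for probability tending to one as $N\to\infty$.

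**The rate.** Instantons give the correct exponent above $J_c$, and cease to do so immediately below it.

**Theorem 1.** *(a) Let $J>J_c$. Then $\Delta_N\to U_*(J)-E_0$ in probability. There are constants $C,T_0$ such that whp*
$$0\le\tilde v(T)-2\Delta_N\le Ce^{-\lambda T/2}\qquad\text{for all }T\ge T_0 .$$

*(b) Fix $h_0\in(-U_*(J_c),-E_0)$. There is $c>0$ such that for each $J\in(J_c-c,J_c)$, whp*
$$\inf_{T>0}\tilde v(T)\ge2\Delta_N+c\,(J_c-J)^2 .$$

In case (b) the best passes have two summits with a shallow trap between them. A spontaneous transition waits in the trap, while an instanton must pay for both ascents. The proof shows that none of the other passes avoids an extra cost.

**Mean-field instantons and the crossover.** Let $J>J_c$ and $T\ge T_0$. We show that whp each instanton spends all but a bounded time near a single saddle. This saddle has index one, and its Hessian spectrum is bounded away from zero. We say that the instanton *crosses* it.

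**Theorem 2.** *Let $J>J_c$. There are constants $C,T_0$ and deterministic numbers $\alpha_N\in[1/C,C]$ with the following properties.*

*(a) Fix $T\ge T_0$. Whp, the saddle $s$ crossed by any instanton and the lowest pass $s_*$ satisfy*
$$
C^{-1}T^2e^{-2\lambda T}\le h(s)-h(s_*)\le CT^2e^{-2\lambda T},\qquad |s\cdot s_*|\le CTe^{-\lambda T}.
$$

*(b) Let $T=T_N\ge T_0$, and suppose that $\alpha_N\sqrt N\,Te^{-\lambda T}\to r\in[0,\infty]$. The probability that the instanton crosses $s_*$ tends to*
$$
P(r)=\int\frac{d\Phi(\zeta)}{\Phi(\zeta)+e^{r^2/2-r\zeta}\,\Phi(r-\zeta)},
\tag{3}
$$
*where $\Phi$ is the standard normal distribution function, $P(0)=1$ and $P(\infty)=0$.*

*(c) The number of distinct saddles crossed by instantons, as $T$ varies, tends to infinity in probability.*

Thus the limits $N\to\infty$ and $T\to\infty$ do not commute, although none of the competing saddles is marginal. The crossover occupies a window of order one around
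$$T=\frac{\log N+2\log\log N}{2\lambda}.$$

The mechanism is as follows. Crossing a saddle with unstable eigenvalue $-\lambda_s$ in time $T$ adds a term of order $Ne^{-\lambda_sT}$ to the extensive cost. The eigenvalue varies from saddle to saddle by $N^{-1/2}$, so this term varies by $\sqrt N\,Te^{-\lambda T}$. The energies of the lowest saddles differ only by $O(1)$. An instanton in a hurry therefore prefers a sharp saddle to a low one. This reshuffling of nearly degenerate states is a dynamical relative of temperature chaos [10].

**Causal sweeps.** Call an algorithm *stable* if it returns a path $x_t(G)$ such that
$$\sup_{t\le T}|x_t(G)-x_t(G')|\le C\,|G-G'|/\sqrt N$$
for all $G,G'$ in a set of probability tending to one. Here $C$ is independent of $N$, and independent auxiliary randomness is allowed.

A sweep [1,11] integrates $\dot x=-\nabla h+\pi$ forward and the linear equation for $\pi$ backward. Suppose that the initial guess is bounded and independent of $G$, and that the boundary data are updated by bounded Lipschitz rules. Then any fixed number of sweeps is stable, by Gronwall's inequality and (5) below.

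**Theorem 3.** *Let $J>J_c$, and fix $T$ and $\epsilon>0$. Whp, if a stable algorithm returns a path from $A_+$ to $A_-$, then its cost in (2) is at least*
$$2\Delta_N+2(E_0-E_\infty)-\epsilon .$$

For large $T$ this exceeds $\tilde v(T)$ by a constant. A DMFT for the sweeps takes $N\to\infty$ before the number of sweeps, so its fixed point cannot be the instanton. Theorem 3 is a short consequence of Theorem 1 and the algorithmic threshold of Huang and Sellke [12].

**Discussion.** In this model, exponential convergence of the rate does not certify convergence of the path. It coexists with an unbounded number of the route changes anticipated in [1]. Our results concern weak noise and the boundary conditions (2). We do not treat a start pinned at the minimum, positive temperature, or couplings far below $J_c$, including $J=0$.

---

# End Matter: The action and the equatorial spin glass

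**The action.** For a path, put $a=\dot x-\nabla h$ and $b=\dot x+\nabla h$. Define
$$I[x]=h(x_0)+h(x_T)+\frac12\int_0^T\big(|\dot x|^2+|\nabla h|^2\big)dt .$$
Completing squares gives, for every $t$,
$$
I[x]=2h(x_t)+\frac12\int_0^t|a|^2+\frac12\int_t^T|b|^2 .
\tag{4}
$$
Hence $\tilde v=\inf I-2\min h$, and $\tilde v\ge2\Delta_N$.

Let $\|f\|$ be the largest supremum of the operator norms of the covariant derivatives of $f$ of orders $0,\dots,6$. By Cauchy–Schwarz and the standard net bound for Gaussian tensors,
$$
\|g-g'\|\le C|G-G'|/\sqrt N,\qquad \|g\|\le C\quad\text{whp}.
\tag{5}
$$
Constants never depend on $N$, and depend on $T$ only where indicated.

**Known results.** The letter $v$ denotes a critical point of $g$ restricted to the equator, up to sign if $p$ is even. Let $\mathcal V_\theta$ be the set of those with $|g(v)+E_0|\le\theta$. We use three results.

**(K1)** [13] There are $c_N=-NE_0+O(\log N)$ such that the points $X_v=Ng(v)-c_N$ converge to a Poisson process of intensity $e^{\beta x}dx$. Their minimum is tight, and their expected number in $[0,1]$ is bounded.

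**(K2)** [14] For small fixed $\theta>0$, whp $|\mathcal V_\theta|=e^{N\Sigma(E_0-\theta)+o(N)}$. The expected number of pairs $v\ne\pm v'$ in $\mathcal V_\theta$ with $|v\cdot v'|\ge R$ is at most $\exp N[2\Sigma(E_0-\theta)-cR^2+o(1)]$, with $c>0$ independent of $\theta$. (Near the ground state, the explicit pair complexity of [14] has its unique maximum at overlap zero, where its second derivative is $-1$.)

**(K3)** [12] Let $\mathcal A$ be a $C/\sqrt N$-Lipschitz map from the equatorial couplings to the unit ball of $\mathbf n^\perp$. For every $\epsilon>0$, $g(\mathcal A)\ge-E_\infty-\epsilon$ with probability at least $1-e^{-c(C,\epsilon)N}$, for $N$ large.

**Proof of Theorem 3, given Theorem 1(a).** We may assume $I[x]\le0$, so that $\int|\dot x|^2\le C$. The path crosses the equator. Hence, for any $\epsilon'>0$, a sufficiently fine fixed grid of times contains some $t$ with $|m(x_t)|\le\epsilon'$.

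For each grid time, extend the projection of $x_t(G)$ on $\mathbf n^\perp$ to a globally Lipschitz map into the unit ball, by Kirszbraun's theorem. Condition on all randomness except the equatorial couplings, and apply (K3). By (4), whp
$$I[x]\ge2h(x_t)\ge-2E_\infty-C\epsilon'.$$
The proof of Theorem 1(a) shows that $\Delta_N+\min h\to-E_0$, which gives the claim. ∎

---

# Supplemental Material

## A. The landscape below the passes

At a point with $h=-U$, put
$$y=J(1-m^2),\qquad E=U-\tfrac12(J-y),\qquad \mu=pU-\tfrac{p-2}2(J-y).$$
The annealed complexity, as in [5,6], is
$$
S=\frac12+\frac12\log\frac{(p-1)y}J+\Omega(\mu)-\frac{p(p-1)}2E^2-\frac{p-1}2\,y(J-y).
$$
It also excludes approximate critical points. For a general principle of this kind, see [15].

**Lemma 1.** *Suppose that $S<0$ on a compact set $\mathcal K$ of triples $(J,m,U)$ with $J>0$. There is $c>0$ such that whp $|\nabla h(x)|\ge c$ whenever $(J,m(x),-h(x))\in\mathcal K$.*

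*Proof.* By compactness it suffices to treat a fixed $J$. Let $\varphi_\kappa$ be the centred Gaussian density with covariance $\kappa^2/N$ on a tangent space. Set
$$Z=\int\det\big((\nabla^2h)^2+\epsilon^2\big)^{1/2}\varphi_\kappa(\nabla h)\,dx,$$
where the integral is over points whose parameters lie in a small neighbourhood of $\mathcal K$.

At a fixed point, $\nabla^2h$ equals $W+\mu$ plus a bounded rank-one term. Here $W$ is a GOE matrix with off-diagonal variance $1/N$, and $g,\nabla g,W$ are independent. The vector $\nabla h$ has covariance $1/((p-1)N)$, and its mean has squared length $y(J-y)$. Concentration of the regularized log-determinant and Laplace's method therefore give $\mathbb EZ\le e^{-c'N}$, for small $\epsilon$ and all small $\kappa$.

Suppose that $|\nabla h(x)|\le\kappa^2$ at a point with parameters in $\mathcal K$, and let $L=\nabla^2h(x)$. In normal coordinates $z$ at $x$, consider the Gaussian law of covariance $\kappa^2(L^2+\epsilon^2)^{-1}/N$. It gives mass at least $3/4$ to the set $|Lz|^2+\epsilon^2|z|^2\le4\kappa^2$.

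On this set, (5) gives $|\nabla h|^2\le|Lz|^2+C_\epsilon\kappa^3$. The determinant and the volume element change by factors at most $e^{C_\epsilon\kappa N}$. Hence $Z\ge\frac34e^{-C_\epsilon\kappa N}$. Choose $\kappa$ small and apply Markov's inequality. ∎

**Lemma 2.** *Let $J\ge J_c$. On $\{U\ge E_0\}$ we have $S<0$, except at $(y,U)=(J,E_0)$ and at $(y_*,U_*)$, where $y_*=1/((p-1)J)$. Moreover, near $(J,m,U)=(J_c,0,E_0)$,*
$$
S\le-c\,m^4+C\big(m^2|J-J_c|+|U-E_0|\big).
\tag{6}
$$

*Proof.* Recall that $\Omega'(\mu)=\mu/2$ on $[-2,2]$, and that $\Omega(t+1/t)=\log t+1/(2t^2)$ for $t\ge1$. Differentiating at fixed $U$,
$$D:=2\partial_yS=\frac1y+(p-1)y-\psi(\mu),\qquad \psi(\mu)=(p-1)\mu-(p-2)\Omega'(\mu).$$
The function $\psi$ is increasing. It satisfies $\psi(\mu)\le p\mu/2$ for $\mu\le2$, and $\psi(t+1/t)=1/t+(p-1)t$ for $t\ge1$.

For $p=3$, the value of $2\Sigma((t+1/t)/3)$ is $\log\frac52-\frac9{10}>0$ at $t^2=\frac54$, and $\log4-\frac32<0$ at $t^2=2$. So $\frac54<J_c^2<2$ in that case. For every $p\ge3$ it follows that
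$$1-J_c^{-2}<(p-2)/2.\tag{7}$$

*The boundary $U=E_0$.* We claim that $D>0$ for $0<y<J$. For $y\ge1$ we need $y+1/y>\mu$. This is clear if $y\ge J_c$, and follows from (7) otherwise.

For $y<1$, the inequality at $y=1$ gives $\mu<2-\frac{p-2}2(1-y)$. Hence
$$D>(1-y)\Big(\frac1y-(p-1)+\frac{p(p-2)}4\Big),$$
which is positive for $p\ge4$. For $p=3$ we have $\mu\le J_c/2+1/J_c+y/2<1.46+y/2$, so $D>1/y+5y/4-2.19>0$.

Since $S(J,E_0)=0$, we conclude that $S(y,E_0)<0$ for $y<J$.

*The interior.* The function $S$ is strictly concave in $U$. Its maximum $S_1(y)$ over all real $U$ is attained where
$$\mu-\frac p{p-1}\Omega'(\mu)=J-y.$$
The solution $\mu_1(y)$ is decreasing and vanishes at $y=J$. When $\mu_1=t+1/t$ with $t\ge1$, substitution gives
$$2S_1'(y)=(p-1)(y-t)(J-t)/y .$$
Here $t=J$ exactly at $y_*$, where $U=U_*$ and $S_1=0$. When $\mu_1\le2$, the function $S_1'$ is convex, and it is increasing for $y\ge1$. Thus $S_1$ increases up to $y_*$, then decreases, and then possibly increases.

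On the boundary $U=E_0$, $\mu$ increases with $y$. So the maximizer has $U>E_0$ exactly on an interval $(0,y_1)$, with $y_*<y_1<J$. We have $S_1(y_1)=S(y_1,E_0)<0$, so $S_1<0$ on $(0,y_1]\setminus\{y_*\}$. For $y\ge y_1$ the maximum over $U\ge E_0$ lies on the boundary. This proves the first assertion.

At $J=J_c$ and $U=E_0$, the function $D$ has a simple zero at $y=J_c$, by (7). Also, $S$ does not depend on $J$ when $m=0$. Taylor's formula gives (6). ∎

## B. The cost of crossing one saddle

This section is deterministic. We choose in order a large $K$, a small $\rho$, a small $c_1$, and a much smaller $\eta$. For a point $v$ of the equator, call $(h,v)$ *regular* if:

- **(R1)** $\|h\|\le K$.
- **(R2)** $h(v)\le-E_0+\eta$ and $|\nabla h(v)|\le\eta$, and $h\ge-E_0-\eta$ on the equator.
- **(R3)** $\nabla^2h(v)\succeq1/K$ on the tangent space of the equator, and $\nabla^2h(v)$ has an eigenvalue at most $-1/K$.
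- **(R4)** $|\nabla h|\ge c_1$ wherever $h_0-c_1\le h\le-E_0-\rho^3$.

By interlacing and the inverse function theorem, the ball $B(v,4\rho)$ contains a unique critical point $s$. In this ball $|\nabla h(x)|\asymp\operatorname{dist}(x,s)$, with constants depending only on $K$. The Hessian $L$ at $s$ has one negative eigenvalue $-\lambda_s$, with unit eigenvector $\mathbf e$. Its spectrum avoids $(-\kappa,\kappa)$, where $\kappa=1/(2K)$.

Let $V_T(h,v)$ be the minimum of $I$ over paths from $A_+$ to $A_-$ that meet the closed equatorial disc of radius $2\rho$ around $v$.

**Proposition 3.** *For regular pairs and $T\ge T_0$,*
$$V_T(h,v)=2h(s)+\exp\big(F_T(h,v)-\lambda_sT\big),$$
*where $|F_T|\le C$, $|F_T-F_{T'}|\le Ce^{-cT}$ for $T'\ge T$, and*
$$|F_T(h,v)-F_T(h',v)|\le C\|h-h'\| .$$
*A minimizer spends all but a bounded time in $B(s,\rho)$.*

It is essential that the Lipschitz constant does not grow with $T$.

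*Proof.* The estimates below also hold for every function within distance $\eta$ of a regular $h$. Constants $C_K,c_K$ depend only on $K$.

*Step 1: shape of a minimizer.* Suppose that at time $t_*$ a path is within $\rho/2$ of $s$ and has $h\le-E_0+C_K\eta$, and that $\int_{t_*}^T|b|^2\le C_K\eta$. For $t\ge t_*$,
$$h(x_t)\le h(x_{t_*})+\frac12\int_{t_*}^t|b|^2-\int_{t_*}^t|\nabla h||\dot x| .$$
So after its first exit from $B(s,\rho)$, the path stays in
$$\{h\le-E_0-c_K\rho^2\},\tag{8}$$
which is disjoint from the equator. The same holds backward in time, with $a$ in place of $b$.

To build a competitor, move a distance $C_K\sqrt\eta$ from $v$ in both directions along its unstable eigenvector. By (R2) and (R3), the two resulting points lie on opposite sides of the equator and have $h\le-E_0-4\eta$. Their gradient flows cannot cross the equator. These flows have speed at least $c_K\sqrt\eta$ until they leave $B(s,\rho)$, and then (8) and (R4) apply. They therefore reach $A_+$ and $A_-$ in bounded time. Reverse one flow and join the two by a geodesic run in unit time. This gives $V_T\le-2E_0+C_K\eta$ for $T\ge T_0$.

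A minimizer exists by compactness. Let $t_*$ be a time at which it lies in the disc. By (4) and convexity on the disc, $\operatorname{dist}(x_{t_*},s)\le C_K\sqrt\eta$, and both integrals in (4) are at most $C_K\eta$. Let $[t_1,t_2]\ni t_*$ be the corresponding visit to $B(s,\rho)$. Outside this interval the path lies in (8). Hence every nearby path from $A_+$ to $A_-$ also meets the disc.

The minimizer therefore solves $D_t\dot x=\nabla^2h\,\nabla h$. Equivalently,
$$
D_ta=-\nabla^2h\,a,\qquad D_tb=\nabla^2h\,b .
\tag{9}
$$
In particular $u=a\cdot b=|\dot x|^2-|\nabla h|^2$ is constant.

Neither $a$ nor $b$ vanishes anywhere, since by (9) $h$ would then be monotone along the whole path. If the path reached $A_-$ before time $T$, minimality would force it to continue by gradient flow, with $b=0$. The same argument applies to $A_+$. So $h>h_0$ on $(0,T)$, and (R4) gives $t_1\le C$ and $T-t_2\le C$.

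Rescaling time gives
$$V_{T+\epsilon}\le V_T-u\epsilon/2+O(\epsilon^2)\tag{10}$$
for both signs of $\epsilon$. Also, $V_T$ is nonincreasing, since one can append gradient flow. Hence $u\ge0$, and boundedness of the action gives $u\le C/T$. At both endpoints, transversality makes $\dot x$ parallel to $\nabla h$, pointing uphill at $0$ and downhill at $T$. Therefore
$$|a(0)|+|b(T)|\le Cu,\qquad |a(T)|\ge c .$$

*Step 2: hyperbolic estimates.* On $[t_1,t_2]$, identify tangent spaces by parallel transport along geodesics from $s$. Put $d=|a|+|b|$, so that $\operatorname{dist}(x,s)\le C_Kd$ and $d\le C_K\rho$. Then (9) reads
$$\dot a=-La+O_K(d|a|),\qquad \dot b=Lb+O_K(d|b|).$$
Split vectors along $\mathbf e$ and its orthogonal complement. Apply Duhamel's formula forward from $t_1$ to $a_\perp$ and $b_{\mathbf e}$, and backward from $t_2$ to $a_{\mathbf e}$ and $b_\perp$. With $\omega(t)=e^{-\kappa(t-t_1)/2}+e^{-\kappa(t_2-t)/2}$, this gives
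$$d(t)\le C_K\rho\,\omega(t)+C_K\rho\int_{t_1}^{t_2} e^{-\kappa|t-t'|}d(t')\,dt' .$$
Since $\rho$ is small, $d\le C_K\rho\,\omega$.

For $b$ alone the same formulas give
$$|b_{\mathbf e}(t)|\le Ce^{-\lambda_st}+C_K\int_{t_1}^te^{-\lambda_s(t-t')}d\,|b|\,dt',$$
$$|b_\perp(t)|\le Cu\,e^{-\kappa(t_2-t)}+C_K\int_t^{t_2}e^{-\kappa(t'-t)}d\,|b|\,dt' .$$
Take the supremum of $|b|/(e^{-\lambda_st}+u)$ and use $\int d\le C_K\rho$. We obtain $|b|\le C(e^{-\lambda_st}+u)$, and symmetrically $|a|\le C(e^{-\lambda_s(T-t)}+u)$.

At $t=T/2$ these bounds give $u\le C(e^{-\lambda_sT}+u^2)$, so $u\le Ce^{-\lambda_sT}$. Conversely, Gronwall's inequality gives $c\le|a(T)|\le Cue^{\lambda_sT}$. Substituting back,
$$
u\asymp e^{-\lambda_sT},\qquad |b|+\frac{|b_\perp|}\omega\le Ce^{-\lambda_st},\qquad |a|+\frac{|a_\perp|}\omega\le Ce^{-\lambda_s(T-t)} .
\tag{11}
$$
Moreover, $e^{\lambda_st}b_{\mathbf e}$ and $e^{\lambda_s(T-t)}a_{\mathbf e}$ have derivatives $O(\omega)$.

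Now evaluate (4) at $t=T/2$, using $2(h-h(s))=\nabla h\cdot L^{-1}\nabla h+O(d^3)$. The excess $\mathcal E=V_T-2h(s)$ is
$$
\mathcal E=\frac{a_{\mathbf e}^2+b_{\mathbf e}^2-(b_{\mathbf e}-a_{\mathbf e})^2}{4\lambda_s}+O(ue^{-cT})=\frac u{2\lambda_s}\big(1+O(e^{-cT})\big).
\tag{12}
$$
This bounds $F_T$. Together with (10), it also gives $|\partial_TF_T|\le Ce^{-cT}$ almost everywhere.

*Step 3: varying the landscape.* Replace $h$ by $h+\epsilon f$, where $\|f\|=1$. We first construct a vector field $\xi$ near the path, bounded in $C^2$, such that
$$f-f(s)=\xi\cdot\nabla h .\tag{13}$$
In normal coordinates $z$ at $s$, take
$$\xi=\Big(\int_0^1\partial^2h(tz)\,dt\Big)^{-1}\int_0^1\partial f(tz)\,dt .$$
Outside $B(s,\rho/2)$, take $\xi=(f-f(s))\nabla h/|\nabla h|^2$. Glue the two with a cutoff.

The saddle moves with velocity $-\xi(s)$, and its energy has derivative $f(s)$. Differentiate (13) twice at $s$ along $\mathbf e$. This shows that the derivative $\lambda_s'$ of $\lambda_s$ satisfies
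$$-\lambda_s'=\partial^2f(\mathbf e,\mathbf e)-\partial^3h(\mathbf e,\mathbf e,\xi)=-2\lambda_s\nabla\xi(s)(\mathbf e,\mathbf e).$$

Use the old minimizer as a competitor, moving its endpoints by $O(\epsilon)$ so that they remain at level $h_0$. Since $a(0)$ and $b(T)$ are $O(u)$, the first variation of the action is
$$f(x_0)+f(x_T)+\int_0^T\nabla f\cdot\nabla h+O(u).$$
By (13) and the equation of motion,
$$\int_0^T\nabla f\cdot\nabla h=\big[\dot x\cdot\xi\big]_0^T-\int_0^T(\operatorname{Sym}\nabla\xi)(a,b).$$
The boundary term is $2f(s)-f(x_0)-f(x_T)+O(u)$. By (11), the last integrand is $u\nabla\xi(s)(\mathbf e,\mathbf e)+O(u\omega)$ on $[t_1,t_2]$, and $O(u)$ elsewhere. So the first variation equals
$$2f(s)-\frac{u}{2\lambda_s}T\lambda_s'+O(u).$$

By (12), the terms of order $T$ cancel in $F_T=\log\mathcal E+\lambda_sT$. Thus
$$F_T(h+\epsilon f,v)\le F_T(h,v)+C|\epsilon|+O_T(\epsilon^2)$$
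for both signs of $\epsilon$, with a remainder uniform in $h$. Subdividing the segment from $h$ to $h'$ proves the Lipschitz bound when $\|h-h'\|\le\eta$. For larger distances it follows from $|F_T|\le C$. ∎

Note that $\lambda_s$ is also bounded and Lipschitz on regular pairs.

## C. Statistics of the saddles

Expand $g(m\mathbf n+x)=\sum_km^kg^{(k)}(x)$ for $x\perp\mathbf n$. The fields $g^{(k)}$ are independent. At an equatorial critical point,
$$
\nabla h(v)=\gamma_v\mathbf n,\qquad
\nabla^2h(v)=\begin{pmatrix}\mu_v-J+z_v&w_v^{\mathsf T}\\ w_v&M_v\end{pmatrix}.
$$
Here $\mu_v=-pg(v)$ and the equatorial Hessian $M_v$ depend only on $g^{(0)}$. The other entries are $\gamma_v=g^{(1)}(v)$, $z_v=2g^{(2)}(v)$, and the tangential gradient $w_v$ of $g^{(1)}$.

Given $g^{(0)}$, the variables $\gamma_v,z_v,w_v$ are independent centred Gaussians, with covariances $1/((p-1)N)$, $2/N$ and $\mathrm{Id}/N$. Between two points of overlap $R$, the cross-covariances multiplied by $N$ are $O(|R|)$ in operator norm. The only exception is a bounded rank-one term between $w_v$ and $w_{v'}$.

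Fix $\eta_1$ much smaller than all previous constants, and write $\mathcal V=\mathcal V_{\eta_1}$. For a fixed equatorial point $v$, let $\mathbb P_E$ be the law of $g$ conditioned on $v$ being critical on the equator with $g(v)=-E$.

**Lemma 4.** *Let $\mathcal B$ be a property of $(g,v)$ that is invariant under rotations fixing $\mathbf n$. Then*
$$
\mathbb E\#\{v\in\mathcal V:\ X_v\in[t,t+1],\ \mathcal B\}\le Ce^{C|t|}\sup_E\mathbb P_E(\mathcal B)^{1/2},
\tag{14}
$$
*where $E$ ranges over the corresponding energies and $C$ does not depend on $\eta_1$.*

*Let $F(g,v)$ be invariant, bounded, and Lipschitz in $g$ on an invariant domain. There is a deterministic $\bar F$ with the following property. For $z\ge1$, with probability at least $1-Ce^{-z}-o(1)$, all $v\in\mathcal V$ in the domain satisfy*
$$
|F(g,v)-\bar F|\le C\sqrt{(|X_v|+z)/N}.
\tag{15}
$$
*If $F$ is odd under $m\to-m$, one can take $\bar F=0$.*

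*Proof.* By the Kac–Rice formula, the left side of (14) is an integral over $E$ of
$$C_Ne^{-Np(p-1)E^2/2}\,\mathbb E_E\big[|\det M_v|1_{\mathcal B}\big].$$
Under $\mathbb P_E$ we have $M_v=W+pE$, with $pE-2$ bounded below.

For small $\epsilon$, let $\mathcal L=\sum_j\log\max(|\lambda_j(M_v)|,\epsilon)$. This is an $O(1)$-Lipschitz function of standard Gaussians. Also $|\det M_v|\le e^{\mathcal L}$, with equality whp. Thus the $L^1$ and $L^2$ norms of $\det M_v$ are both comparable to $e^{\mathbb E_E\mathcal L}$. The exponent is $O(N)$-Lipschitz in $E$. Cauchy–Schwarz and the first-moment bound in (K1) now give (14).

For fixed $v$, extend $F$ to a bounded $C/\sqrt N$-Lipschitz function of $G$, and antisymmetrize if $F$ is odd. Put $\bar F=\mathbb E_{E_0}F$. Changing $E$ translates the Gaussian law and moves the mean of $F$ by at most $C|E-E_0|$. Apply Gaussian concentration in (14) and sum over integers $t$. This gives (15). ∎

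By (14) and GOE concentration, whp every $M_v$ with $v\in\mathcal V$ is uniformly positive definite. The empirical spectrum of $M_v-\mu_v$ is uniformly close to the semicircle. Consequently, each component of the equatorial set $\{g\le-E_0+\eta_1\}$ contains exactly one $v\in\mathcal V$ and lies within $\rho$ of it.

For $\ell\ge0$, define
$$\kappa_v(\ell)=w_v^{\mathsf T}(M_v+\ell)^{-1}w_v-\tfrac1N\operatorname{Tr}(M_v+\ell)^{-1}-z_v .$$
Put $\tau_\ell^2=2t^2/(t^2-1)$, where $t>1$ solves $t+1/t=pE_0+\ell$. For $v\in\mathcal V_\theta$, the normalized traces of $(M_v+\ell)^{-1}$ and $(M_v+\ell)^{-2}$ are $1/t$ and $1/(t^2-1)$, up to $O(\theta)+o(1)$. So $\sqrt N\kappa_v(\ell)$ has conditional variance $\tau_\ell^2+O(\theta)+o(1)$.

**Lemma 5.** *Fix $\ell\ge0$ and $\epsilon>0$. For each sufficiently small $\theta>0$, whp:*

- *all $v\in\mathcal V_\theta$ satisfy $|\kappa_v(\ell)|\le(1+\epsilon)\tau_\ell\sqrt{2\beta\theta}$;*
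- *some $v\in\mathcal V_\theta$ satisfies $\kappa_v(\ell)\ge(1-\epsilon)\tau_\ell\sqrt{2\beta\theta}$ and $|\gamma_v|\le C\theta$.*

*Proof.* Condition on $g^{(0)}$. For small $\nu$, the Gaussian integral gives
$$\tfrac1N\log\mathbb Ee^{N\nu\kappa_v}=\Lambda(\nu)+O(\theta\nu^2)+o(1),$$
where $\Lambda$ is smooth and $\Lambda(\nu)=\frac12\tau_\ell^2\nu^2+O(\nu^3)$. We also have $\Sigma(E_0-\theta)=\beta\theta+O(\theta^2)$. The first claim follows from (K2) and a union bound.

Let $\mathcal N$ count the $v\in\mathcal V_\theta$ with $\kappa_v\ge\kappa_0:=(1-\epsilon/2)\tau_\ell\sqrt{2\beta\theta}$ and $|\gamma_v|\le N^{-1/2}$. By the Gärtner–Ellis theorem, each $v$ is counted with probability $\exp N[-\Lambda^*(\kappa_0)+O(\theta^2)]$. Hence $\mathbb E\mathcal N\to\infty$.

For a pair with overlap $R$, the joint logarithmic moment generating function at $(\nu,\nu)$ exceeds the sum of the marginal ones by at most $CN\nu^2|R|+O(1)$. Apply Chernoff's bound at the optimal $\nu=O(\sqrt\theta)$, and then (K2). We get
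$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le\exp N\Big[C\theta^2+\sup_{R\ge0}(C\theta R-cR^2)\Big]\le e^{C'\theta^2N}.$$
So $\mathbb P(\mathcal N>0)\ge e^{-C'\theta^2N}$.

We boost this by concentration, as in [17]. Whp, the couplings of $g^{(1)}$ and $g^{(2)}$ are within distance $C\theta\sqrt N$ of the event $\{\mathcal N>0\}$. Such a displacement changes $\kappa_v$ and $\gamma_v$ by at most $C\theta$. ∎

**Regularity for $J>J_c$.** Lemmas 1 and 2 give (R4). Under $\mathbb P_E$, the full Hessian is $W+pE-J\mathbf n\mathbf n^{\mathsf T}$. Its lowest eigenvalue concentrates exponentially at $pE-J-1/J$ [16]. By (14), whp all $v\in\mathcal V$ are regular.

Write $s_v,\lambda_v,\mathcal E_v$ for the saddle, eigenvalue and excess of Section B, and put $Y_v=Nh(s_v)-c_N$. By (4), $V_T(h,v)\ge2g(v)$ for all $T$. Letting $T\to\infty$ gives the first inequality in
$$X_v\le Y_v\le X_v+CN\gamma_v^2 ,\tag{16}$$
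and Taylor's formula gives the second.

**Lemma 6.** *Let $J>J_c$, $\sigma^2=2(1-J^{-2})$, and $\zeta_v=\sqrt N(\lambda_v-\lambda)/\sigma$. Attach to each point $X_v$ the marks $(\zeta_v,\,Y_v-X_v)$. On each half-line $X\le t$, the marked process converges to the Poisson process of (K1), with independent marks distributed as*
$$\Big(\zeta,\ \frac{\zeta'^2}{2(p-1)(J-J_c)}\Big),$$
*where $\zeta,\zeta'$ are independent standard Gaussians.*

*Proof.* The number of points with $X_v\le t$ is tight. By (K2), their mutual overlaps tend to zero. Smooth linear statistics of the GOE differ from their semicircle values by $O(1)$. So (14) gives, for these points,
$$\tfrac1N\operatorname{Tr}(M_v+\lambda)^{-1}=1/J+o(N^{-1/2}).$$
Let $-\ell_v$ be the negative eigenvalue of $L_v=\nabla^2h(v)$. By Schur's formula,
$$\mu_v+\ell_v-J+z_v=w_v^{\mathsf T}(M_v+\ell_v)^{-1}w_v .\tag{17}$$
Linearizing at $\lambda$, as in [16], gives
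$$\ell_v-\lambda=(1-J^{-2})\kappa_v(\lambda)+o(N^{-1/2}).$$

Given $g^{(0)}$, any linear combination of the variables $\sqrt N\kappa_v$ and $\sqrt N\gamma_v$ is a linear form plus a centred quadratic form in standard Gaussians. The quadratic form has operator norm $O(N^{-1/2})$. These variables are therefore jointly asymptotically normal, and their cross-covariances tend to zero.

It remains to pass from $v$ to $s_v$. The displacement is $-\gamma_vL_v^{-1}\mathbf n+O(\gamma_v^2)$. By Schur's formula, $\mathbf n\cdot L_v^{-1}\mathbf n\to-1/(J-J_c)$, which gives the second mark.

The displacement changes the eigenvalue by $-\gamma_v\,\partial^3h(\mathbf e_v,\mathbf e_v,L_v^{-1}\mathbf n)+O(\gamma_v^2)$, where $\mathbf e_v$ is the unstable eigenvector of $L_v$. The coefficient of $\gamma_v$ is bounded, Lipschitz and odd under $m\to-m$. By (15) it tends to zero. Hence $\lambda_v-\ell_v=o(N^{-1/2})$. ∎

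In particular, (15) holds for $\lambda_v$ with centring $\lambda$. In the limit, the pairs $(Y_v,\zeta_v)$ form a Poisson process with intensity proportional to $e^{\beta y}dy\,d\Phi(\zeta)$.

## D. Instantons above $J_c$

**Proof of Theorem 1(a).** By Lemmas 1 and 2, a critical point with $h_0\le h\le-E_0+o(1)$ has $m=o(1)$. It therefore lies near some $v\in\mathcal V$ and equals $s_v$. Let $s_*$ be the lowest of the $s_v$. Then $h(s_*)\to-E_0$, and there is no critical value in $[h_0,h(s_*))$.

Gradient flow would deform a path from $A_+$ to $A_-$ lying below $h(s_*)$ into one inside $\{h\le h_0\}$. This is impossible, because that set misses the equator. So $\Delta_N\ge h(s_*)-\min h$.

Conversely, (4) and Proposition 3 give
$$2\Delta_N\le\tilde v(T)\le2[h(s_*)-\min h]+Ce^{-\lambda T/2}.$$
Letting $T\to\infty$ identifies $\Delta_N$ with $h(s_*)-\min h$. The global minimum is a critical point with $h\le h_0$, so $\min h\to-U_*$ by Lemmas 1 and 2. ∎

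**Proof of Theorem 2.** For $T\ge T_0$, Theorem 1(a) and (4) force every instanton to stay below $-E_0+\eta_1$. It therefore meets the disc of some $v\in\mathcal V$, and this $v$ minimizes $V_T(h,v)$. Put
$$\bar{\mathcal E}=e^{\bar F_T-\lambda T},\qquad \varrho=\tfrac12\sigma\sqrt N\,T\bar{\mathcal E},\qquad Z_v=Y_v+\tfrac N2(\mathcal E_v-\bar{\mathcal E}).$$
The instanton minimizes $Z_v$.

We work on the event (15) for $F_T$, $\lambda_v$ and $\gamma_v$, and let $z\to\infty$ last. By Proposition 3, (16) and $e^x\ge1+x$,
$$
Z_v\ge X_v-C\varrho\sqrt{|X_v|+z}\qquad\text{for all }v\in\mathcal V .
\tag{18}
$$
If $T>N^{1/4}$, then $N\mathcal E_v\to0$ uniformly in $v$, and the lowest saddle wins whp. Assume from now on that $T\le N^{1/4}$. For bounded $X_v$, expanding the exponential gives
$$
Z_v=Y_v-\varrho\Big[\zeta_v+O\big(\sqrt{|X_v|+z}\,/\,T\big)+o(1)\Big].
\tag{19}
$$

*Part (b).* Set $\alpha_N=\frac12\beta\sigma\exp(\bar F_{\log N})$. If $r<\infty$, then $T\to\infty$. Proposition 3 and (15), applied at the lowest $v$, give $\bar F_T-\bar F_{\log N}\to0$. Hence $\beta\varrho\to r$.

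By (18), the value of $X_v$ at the minimizer is tight. By (19) and Lemma 6, the minimizer converges to the point of the limiting process that minimizes $\beta Y-r\zeta$. Rescale the intensity to $e^ydy\,d\Phi(\zeta)$. A point $(y,\zeta)$ minimizes both $y$ and $y-r\zeta$ with probability
$$\exp\Big(-e^y\int e^{r(\zeta'-\zeta)_+}d\Phi(\zeta')\Big).$$
Integrating against the intensity gives (3).

If $r=\infty$, then $\varrho\to\infty$. Fix $t$. By (18), points with $X_v\le t$ have $Z_v/\varrho\ge-O(1)$. For large $t'$, Lemma 6 provides, with probability close to one, a point with $0\le X_v\le t'$ and $\zeta_v\ge\sqrt{\beta t'}$. If $T_0$ is large, (19) gives $Z_v/\varrho\le-\frac12\sqrt{\beta t'}$ at this point. Thus $X_v\to\infty$ at the minimizer. Since $X_v$ is tight at $s_*$, this proves (b).

*Part (c).* In the limiting process, the height of the minimizer of $y-r\zeta$ tends to infinity with $r$. So for any $n$ there are values $r_1<\dots<r_n$ whose minimizers are distinct with probability as close to one as we wish. The convergence in (b) holds jointly for the corresponding horizons, because the same marks govern all of them.

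*Part (a).* Now $T$ is fixed and $\varrho^2\asymp NT^2e^{-2\lambda T}$. Let $\theta=\epsilon^2T^2e^{-2\lambda T}$, with $\epsilon$ a small constant. Take the point $v$ given by Lemma 5 for $\ell=\lambda$. By (17) and $|\gamma_v|\le C\theta$, we have $\lambda_v\ge\lambda+c\sqrt\theta$. By (15),
$$\log(\mathcal E_v/\bar{\mathcal E})\le(C-cT)\sqrt\theta .$$
For large $T_0$ and small $\epsilon$, it follows that
$$Z_v\le CN\theta-c\varrho\sqrt{N\theta}\le-c'\varrho^2 .$$
Comparison with (18) shows that every minimizer has $X_v\asymp\varrho^2$. By (15) and (16), also $Y_v\asymp\varrho^2$, which is the energy estimate. The overlap estimate follows from (K2) and $\operatorname{dist}(s_v,v)\le C|\gamma_v|$. ∎

## E. The wrong rate below $J_c$

We prove Theorem 1(b). Put $\delta=J_c-J$.

**Reduction to one dimension.** Fix a small $\rho_1$. A point with $|m|\le\rho_1$ and $h\le-E_0+\rho_1$ projects into the equatorial set $\{g\le-E_0+\eta_1\}$. So any path from $A_+$ to $A_-$ below this level traverses the slab $|m|\le\rho_1$ inside a single tube
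$$\{m\mathbf n+\sqrt{1-m^2}\,v':\ \operatorname{dist}(v',v)\le\rho\},\qquad v\in\mathcal V .$$
In a tube, $h$ is uniformly convex in $v'$. Let $\phi_v(m)$ be its minimum at latitude $m$. The transverse gradient controls the distance to the minimizer, so throughout the tube
$$h\ge\phi_v(m),\qquad |\nabla h|\ge c\,|\phi_v'(m)| .\tag{20}$$

By Schur's formula, $\phi_v''(0)=\mu_v-J+z_v-w_v^{\mathsf T}M_v^{-1}w_v$. The cubic and quartic Taylor coefficients are bounded Lipschitz functions of $g$. They do not depend on $J$, and the cubic one is odd under $m\to-m$. By (15), there is a bounded deterministic $q=q_N$ such that whp, for all $v\in\mathcal V_\theta$,
$$
\phi_v(m)=g(v)+\gamma_vm+\tfrac12\big[\delta-\kappa_v(0)+O(\theta)\big]m^2-\tfrac q4m^4+O\big(\sqrt\theta\,|m|^3+|m|^5\big).
\tag{21}
$$
This Taylor expansion may be differentiated once, and it holds for either sign of $\delta$.

**The coefficient $q$ is bounded below.** Take the lowest $v$, for which $\gamma_v$, $\kappa_v(0)$ and $\theta$ may be taken to be $o(1)$. Fix a small $m>0$. By (21), there is a coupling
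$$J'=J_c-qm^2+O(m^3)$$
for which $\phi_v'(m)=0$. This is a critical point of the landscape with coupling $J'$, at
$$U=E_0-qm^4/4+O(m^5).$$
If $|q|$ is less than a small constant, (6) gives $S\le-c'm^4$ there. If $q$ is less than minus that constant, then $J'>J_c$ and $U>E_0$, so $S<0$ by Lemma 2. In both cases the parameters lie in a fixed compact set on which $S<0$, contradicting Lemma 1. Hence $q\ge c>0$ for large $N$.

Decrease $\rho_1$ so that the $|m|^5$ term in (21) is at most $qm^4/8$. Define
$$
f(k)=\frac{k^2}{2\beta\tau_0^2}+\frac{(1-k)_+^2}{4q},\qquad B=\min f=\frac1{2\beta\tau_0^2+4q}.
$$
The function $f$ is uniformly convex. Its minimizer $k_*=2\beta\tau_0^2B$ stays away from $0$ and $1$. Below, $o(\cdot)$ refers to $\delta\downarrow0$ after $N\to\infty$.

**Upper bound on the barrier.** Apply Lemma 5 with $\ell=0$ and $\theta=k_*^2\delta^2/(2\beta\tau_0^2)$. It gives a point with $\kappa_v(0)=k_*\delta+o(\delta)$ and $|\gamma_v|\le C\delta^2$. By (21),
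$$\max_{|m|\le\rho_1}\phi_v\le-E_0+B\delta^2+o(\delta^2),\qquad \phi_v(\pm\rho_1)\le-E_0-c\rho_1^4 .$$
By Lemmas 1 and 2 and continuity in $J$, there is no critical value in $[h_0,-E_0-c\rho_1^4]$ when $\delta$ is small. So gradient flow carries the two ends of the curve of minimizers into $A_+$ and $A_-$. Therefore
$$\Delta_N+\min h\le-E_0+B\delta^2+o(\delta^2).\tag{22}$$

**Lower bound on the action.** Suppose that a path from $A_+$ to $A_-$, of any duration, satisfies
$$I\le-2E_0+2(B+\epsilon)\delta^2 .\tag{23}$$
By (4) and (20), it traverses a tube with $\max\phi_v\le-E_0+(B+\epsilon)\delta^2$. In particular $v\in\mathcal V_{C\delta^2}$.

Write $\kappa_v(0)=k\delta$. The first part of Lemma 5, applied on a fine grid of values of $\theta/\delta^2$, gives
$$g(v)+E_0\ge\frac{k^2\delta^2}{2\beta\tau_0^2}-o(\delta^2).$$
Put $m_\pm=\pm\sqrt{(1-k)_+\delta/q}$. The terms in $\gamma_v$ cancel in the sum $\phi_v(m_+)+\phi_v(m_-)$, so (21) gives
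$$\phi_v(m_+)+\phi_v(m_-)\ge-2E_0+2f(k)\delta^2-o(\delta^2).$$
Thus $f(k)\le B+2\epsilon$. For small $\epsilon$ this forces $1-k\ge c$. Consequently
$$\int_{m_-}^{m_+}|\phi_v'|\ \ge\ \phi_v(m_+)+\phi_v(m_-)-2\phi_v(0)\ \ge\ c\delta^2 .$$

Let $t'<t''$ be times at which the path passes the latitudes $m_+$ and $m_-$ during its traversal of the tube. Complete the squares on $[0,t']$ and $[t'',T]$ as in (4), and then use (20):
$$
I\ge h(x_{t'})+h(x_{t''})+\int_{t'}^{t''}|\nabla h||\dot x|\ \ge\ -2E_0+(2B+c')\delta^2-o(\delta^2).
$$
The constant $c'$ does not depend on $\epsilon$, so this contradicts (23) when $\epsilon$ is small. Hence no path satisfies (23). Together with (22), this proves Theorem 1(b). ∎
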